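\documentclass{article}

\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Ex{\mathsf{E}}
\def\var{\mathsf{var}}
\def\eff{\mathsf{eff}}
\def\Xb{\mathbf{X}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\ub{\mathbf{u}}
\def\vb{\mathbf{v}}
\def\gb{\mathbf{g}}
\def\mb{\mathbf{m}}
\def\SN{{\mathcal N}}
\def\Sph{{\mathcal S}}
\def\SO{{\mathcal O}}
\def\SH{{\mathcal H}}
\def\SF{{\mathcal F}}
\def\SL{{\mathcal L}}
\def\me{\varepsilon}
\def\mc{\bar\varepsilon}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\rad{\stackrel{\rm d}{\rightarrow}}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
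\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Quantisation of spherically symmetric distributions\\ by fractional factorial designs in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, random points on a sphere quantise a spherically symmetric distribution very well, whereas the full factorial $2^d$ design does not. We determine how many levels per coordinate an $n$-point design in $\RR^d$ needs in order to match the random quantiser. We assume that $d$ and $n$ tend to infinity with $\log n=\SO(d)$, and that the distribution has a concentrated norm, as for the sphere, the ball and the normal law. Efficiency is measured on the scale of sample size, that is, by the $d$-th power of the ratio of $L_s$-mean quantisation errors. Up to a factor $1+o(1)$, and with a minimum of two, the critical number of levels is $\log d/\{2\arccosh[1/(1-n^{-2/d})]\}$. For a fixed number $q\geq2$ of levels we find the exact limiting efficiency of the best design. Such a design is asymptotically as efficient as the unconstrained optimal quantiser if and only if $\log n=o(d^{1-1/(2q)})$. For two levels the best efficiency is $\exp\{-4(\log n)^4/(3d^3)\}+o(1)$, and it is reached by almost all regular fractions when $n$ is a power of two and $\log n=\SO(d^{3/4})$.
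\end{abstract}

{\bf keywords:} quantisation, distortion, spherically symmetric distribution, fractional factorial design, Gauss--Hermite quadrature, extreme-value theory

\section{Introduction}\label{S:intro}

The $L_s$-mean quantisation error of an $n$-point set $\Xb_n=\{\xb_1,\ldots,\xb_n\}$ for a probability measure $\mu$ on $\RR^d$ is $E_{\mu,s}(\Xb_n)=[\Ex\{\min_i\|U-\xb_i\|^s\}]^{1/s}$, where $U$ has distribution $\mu$. Its $s$-th power is the $(\mu,s)$-distortion. When $d$ is large, Zador's theorem \cite{Zador} says little about the sizes $n$ met in practice. For $\mu$ spherically symmetric, Pronzato and Zhigljavsky \cite{PZa,PZb} showed that $n$ independent points on a sphere of well-chosen radius form an excellent quantiser in that range. They observed numerically that from $d=7$ onwards these points beat the best full factorial design of the same size $2^d$. They also proposed to approximate random quantisers with a product distribution, in particular those on the vertices of a cube, by spherically symmetric ones; see \cite{PZc} for the case where $\mu$ is uniform in a cube. The observation speaks against two-level designs and the proposal in their favour. The matter is of practical interest: in an experiment each factor can often be set to a few levels only, and a regular two-level fraction is described by $d\log_2n$ bits and one scale factor, instead of $nd$ real numbers.

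Our aim is to find exactly what is lost when each coordinate is restricted to $q$ freely chosen levels. We let $d$ and $n$ tend to infinity with $\log n=\SO(d)$, fix $s>0$, and assume that $\mu$ is spherically symmetric with the norm-concentration property of \cite{PZa}. Multiplying $n$ by a constant changes the error only by a factor $1+\SO(1/d)$. We therefore define the efficiency of a design as the $d$-th power of the ratio between the error of the random quantiser and its own error. A design of efficiency $1/2$ is then worth $n/2$ random points. The critical number of levels turns out to be
\begin{equation}\label{qstar}
q^*=q^*(n,d)=\frac{\log d}{2\arccosh\{1/(1-n^{-2/d})\}}\,.
\end{equation}
For any fixed $\delta\in(0,1)$, efficiency $1+o(1)$ can be reached when $q\geq\max\{2,(1+\delta)q^*\}$, whereas every design with $q\leq(1-\delta)q^*$ has efficiency at most $\exp(-d^{\delta-o(1)})$; see Theorem~\ref{T:levels}. For $n=2^d$ one needs about $0.63\log d$ levels. When $q\geq2$ is fixed we describe the whole transition: the best efficiency is $\exp(-L_q)+o(1)$, with
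\begin{equation}\label{Lq}
L_q=L_q(n,d)=\frac{(2\log n)^{2q}}{2\binom{2q}{q}\,d^{2q-1}}\,;
\end{equation}
see Theorem~\ref{T:fixed}. In particular, some two-level design is asymptotically as efficient as the optimal quantiser if and only if $\log n=o(d^{3/4})$ (Corollary~\ref{C:iff}). In that range, when $n$ is a power of two, almost every regular fraction has this property.

Rate-distortion theory with a finite reproduction alphabet \cite{FP} gives $\log n$ up to $o(d)$, and the refinements in \cite{ZYW,YZ,KV} concern a fixed positive rate and leave an unbounded remainder in $\log n$. They do not resolve bounded efficiencies. Full product codes are separated from spherical codes, for a covering criterion, in \cite{ZC}. The scalar problem behind \eqref{qstar} is the approximation of a normal law by a mixture of $q$ narrower normal laws. Wu and Verd\'u \cite{WV} used Gauss--Hermite rules for it in channel coding, and Ma, Wu and Yang \cite{MWY} found the exponent of the best approximation up to constant factors. Proposition~\ref{P:scalar} gives the exact exponent, which we have not seen elsewhere. Finally, \eqref{Lq} requires a sharp bound for the measure of a union of spherical caps. Hoehner and Kur \cite{HK} obtained one for antipodal configurations with $\log n=o(\sqrt d)$, a range in which two levels cost nothing. Our bound holds for $\log n=o(d)$ and accounts for the number of levels. It uses a Gaussian product inequality in the way introduced by Mulgund \cite{M}.

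Section~\ref{S:basic} relates efficiency to the distance c.d.f. Section~\ref{S:scalar} solves the scalar problem. Section~\ref{S:upper} bounds the efficiency of all $q$-level designs, and Section~\ref{S:random} constructs designs that reach these bounds. The main theorems are assembled in Section~\ref{S:main}, and Section~\ref{S:conclusion} concludes.

We write $\Sph_{d-1}(a)$ for the centred sphere of radius $a$ and $\sigma$ for the uniform probability measure on $\Sph_{d-1}(1)$. Throughout, $\Theta$ has distribution $\sigma$, $G$ is a standard normal vector in $\RR^d$, $Z$ is a standard normal variable with density $\varphi$ and c.d.f.\ $\Phi=1-\bar\Phi$, and $\gamma$ is Euler's constant. For a function $f$ on $\RR$, $\|f\|_2^2=\Ex\{|f(Z)|^2\}$ and $\|f\|_\infty=\sup|f|$. The symbols $o_p$ and $\SO_p$ denote orders in probability.

\section{Distance c.d.f., distortion and efficiency}\label{S:basic}

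\subsection{Definitions and basic properties}\label{S:defs}

The following assumptions hold in all asymptotic statements: $s>0$ is fixed, $d\to\infty$, $n=n(d)\to\infty$, $\log n=\SO(d)$, and $\mu$ is the distribution of $R\,\Theta$, where $R\geq0$ is independent of $\Theta$ and
\begin{equation}\label{conc}
\Pr\{|R-1|\geq x\}\leq2\exp(-c\,d\,x^2)\,,\quad x>0\,,
\end{equation}
with $c>0$ independent of $d$. This covers the uniform measures on the unit sphere and in the unit ball, and the distribution of $G/\sqrt d$.

Let $\ub$ be a unit vector. Define $\rho$ by $\sigma\{\langle\ub,\Theta\rangle>\rho\}=1/n$, and set
\[
\me=\rho^2\,,\qquad \mc=1-\me\,,\qquad b=d\rho/\mc\,.
\]
In the notation of \cite{PZa}, $\rho=1-2\kappa_{n,d}$; it is the large-$d$ form of the radius proposed there. Let $D_{\mu,s}(\PP_\rho^{[n]})$ be the expected distortion of $n$ i.i.d.\ points uniform on $\Sph_{d-1}(\rho)$.

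\begin{definition}
A \emph{$q$-level design} is an $n$-point set, with repetitions allowed, in which each of the $d$ coordinates takes at most $q$ values. These levels are arbitrary and may depend on the coordinate. The \emph{efficiency} of an $n$-point set is
\[
\eff(\Xb_n)=\left[D_{\mu,s}(\PP_\rho^{[n]})/E_{\mu,s}^s(\Xb_n)\right]^{d/s}.
\]
\end{definition}

The density of $\langle\ub,\Theta\rangle$ is $(1+o(1))\sqrt{d/2\pi}\,(1-x^2)^{(d-3)/2}$. Since $n\to\infty$ we have $d\me\to\infty$, and an integration by parts gives, uniformly in $x\in[\rho,1)$,
\begin{equation}\label{cap}
\sigma\{\langle\ub,\Theta\rangle>x\}=(1+o(1))\,\frac{(1-x^2)^{(d-1)/2}}{x\sqrt{2\pi d}}\,.
\end{equation}
Taking $x=\rho$, we see that $\mc$ is bounded away from zero and that
\begin{equation}\label{n-eps}
n\,\mc^{d/2}=(1+o(1))\sqrt{2\pi d\,\me\mc}\,,\qquad \me=(1+o(1))(1-n^{-2/d})\,.
\end{equation}
In particular $\me\to0$ if and only if $\log n=o(d)$, and then $2L_q=(1+o(1))\,d\me^{2q}/\binom{2q}{q}$.

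Write $\xb_i=a_i\ub_i$ with $a_i\geq0$ and $\|\ub_i\|=1$, let $d(\cdot,\Xb_n)$ be the distance to $\Xb_n$, and define
\[
\xi_i=b\,(\langle\ub_i,\Theta\rangle-\rho)\,,\qquad \Xi=\max_i\xi_i\,,\qquad Y=-\frac d2\,\log\frac{d^2(\Theta,\Xb_n)}{\mc}\,.
\]
Thus $\sigma\{Y\geq w\}$ is the distance c.d.f.\ of \cite{PZa} for $\sigma$, evaluated at $\sqrt{\mc}\,\ee^{-w/d}$. Let $f_d$ be the common density of the $\xi_i$. By \eqref{n-eps}, $nf_d(0)\to1$. The function $\log f_d$ is concave, its slope at $0$ is $-(1-3/d)$, and its second derivative is $\SO(1/(d\me))$ on bounded sets. Hence, for all $x$ and large $d$,
\begin{equation}\label{density}
nf_d(x)\to\ee^{-x}\,,\qquad nf_d(x)\leq2\,\ee^{-(1-3/d)x}\,.
\end{equation}

For $0\leq L<\infty$, let $\Gamma_L$ be the sum of a standard Gumbel variable and an independent $\SN(-L,2L)$ variable. Its mean is $\gamma-L$ and its c.d.f.\ is
\[
F_L(w)=\Ex\left\{\exp\left(-\ee^{-w+\sqrt{2L}\,Z-L}\right)\right\}.
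\]

\subsection{Designs close to the sphere $\Sph_{d-1}(\rho)$}

\begin{definition}
A sequence of non-random designs is \emph{of type $L$} if $\max_i|a_i-\rho|=o(d^{-1/2})$ and $\Xi\rad\Gamma_L$.
\end{definition}

\begin{lemma}\label{L:type}
Let $A=R^2+(\me/\mc)(R-1)^2$. Then
\begin{equation}\label{bench}
D_{\mu,s}(\PP_\rho^{[n]})=\mc^{s/2}\left[\Ex\{A^{s/2}\}-s\gamma/d+o(1/d)\right].
\end{equation}
For designs of type $L$ we have $Y\rad\Gamma_L$ and $\eff(\Xb_n)\to\ee^{-L}$.
\end{lemma}

\begin{proof}
We first show that all moments of $\Xi$ are bounded, both for designs of type $L$ and for the random quantiser. The right tail is uniformly exponential by \eqref{density} and the union bound. For the left tail, suppose that $F$ is a log-concave c.d.f.\ with $F(-M)\leq1/4$ and $F(M)\geq1/2$. Then $F(-M-x)\leq2^{-x/(2M)}$ for $x>0$. A tight sequence of log-concave c.d.f.s therefore has uniformly exponential left tails.

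For the random quantiser, $\Xi$ has the log-concave c.d.f.\ $(\int_{-\infty}^wf_d)^n$, which tends to $F_0(w)$. For designs of type $L$, let $R_0\Theta$ be uniform in the unit ball and set
\[
\Xi'=b\,(\max_i\langle\ub_i,R_0\Theta\rangle-\rho)=R_0\,\Xi-(\me/\mc)\,d\,(1-R_0)\,.
\]
This sequence is tight. As $\Xi'$ is a convex function of $R_0\Theta$, its c.d.f.\ is log-concave by the Brunn--Minkowski inequality. The claim follows, since $\Pr\{R_0\geq1/2\}\,\sigma\{\Xi\leq-x\}\leq\Pr\{\Xi'\leq-x/2\}$.

For a point of norm $\rho+e$ with associated variable $\xi$, direct expansion gives
\begin{equation}\label{expand}
\|R\Theta-\xb\|^2=\mc\,(A-2R\,\xi/d)+2e\,[\rho(1-R)-R\,\xi/b]+e^2\,.
\end{equation}
At fixed norm this is non-increasing in $\xi$. Hence $d^2(R\Theta,\Xb_n)$ lies between the minimum and the maximum of \eqref{expand} over $|e|\leq\max_i|a_i-\rho|$, taken at $\xi=\Xi$. Using \eqref{conc} and $b/\sqrt d\to\infty$, we get
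\[
d^2(R\Theta,\Xb_n)=\mc\,[A-2(\Xi+r_d)/d]\,,
\]
where $r_d\to0$ in every $L_p$. The case $R=1$ gives $Y-\Xi=o_p(1)$. Expand the power $s/2$ to first order on the event $\{|A-1|\leq1/4,\ |\Xi+r_d|\leq d/8\}$. The complement has probability $\SO(d^{-p})$ for every $p$ and contributes $o(1/d)$ by the Cauchy--Schwarz inequality. As $A\to1$ in every $L_p$, the distortion equals $\mc^{s/2}[\Ex\{A^{s/2}\}-s\,\Ex\{\Xi\}/d+o(1/d)]$. Finally, $\Ex\{\Xi\}$ tends to $\gamma$ for the random quantiser and to $\gamma-L$ for designs of type $L$.
\end{proof}

\begin{remark}
With $\lfloor\alpha n\rfloor$ random points on $\Sph_{d-1}(\rho)$, the same proof gives \eqref{bench} with $\gamma+\log\alpha$ in place of $\gamma$. A design of limiting efficiency $\alpha$ is thus worth $(\alpha+o(1))\,n$ random points.\fin
\end{remark}

\subsection{Arbitrary designs}

\begin{lemma}\label{L:jensen}
For large $d$, every $n$-point set satisfies $\sigma\{Y\geq w\}\leq2\,\ee^{-w/2}$ for all $w\geq0$. If $\mathcal C$ is a class of $n$-point sets invariant under dilations, then
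\[
\sup_{\mathcal C}\,\log\eff(\Xb_n)\leq\sup_{\mathcal C}\,\Ex\{Y\}-\gamma+\SO(\me)+o(1)\,.
\]
\end{lemma}

\begin{proof}
With $c_i=\langle\ub_i,\Theta\rangle$ we have $\|\Theta-\xb_i\|^2=1-c_i^2+(a_i-c_i)^2$, and this can be less than $1$ only if $c_i>0$. Put $x_w=(1-\mc\,\ee^{-2w/d})^{1/2}$. Then
\begin{equation}\label{implies}
\|\Theta-\xb_i\|^2\leq\mc\,\ee^{-2w/d}\quad\Longrightarrow\quad c_i\geq x_w\ \mbox{ and }\ (a_i-c_i)^2\leq c_i^2-x_w^2\,.
\end{equation}
The first claim follows from \eqref{cap} and the union bound. By Jensen's inequality, $E_{\sigma,s}^s(\Xb_n)\geq\mc^{s/2}\exp(-s\Ex\{Y\}/d)$. Conditioning on $R$ and applying this to $\Xb_n/R\in\mathcal C$, we obtain
\[
E_{\mu,s}^s(\Xb_n)\geq\Ex\{R^s\}\,\mc^{s/2}\exp\Big(-\frac sd\,\sup_{\mathcal C}\Ex\{Y\}\Big).
\]
It remains to use \eqref{bench} and $\Ex\{A^{s/2}\}=\Ex\{R^s\}+\SO(\me/d)+o(1/d)$, a consequence of \eqref{conc}.
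\end{proof}

\section{Non-asymptotic results for a single factor}\label{S:scalar}

In this section $\me=\rho^2\in(0,1)$ and $q\geq1$ are arbitrary. Let $h_m$ be the Hermite polynomials orthonormal for $\varphi$, so that $\sum_m h_m(z)\alpha^m/\sqrt{m!}=\ee^{\alpha z-\alpha^2/2}$. We use the inequality $|h_m(x)|\leq\ee^{x^2/4}$ \cite{Indritz} and Mehler's formula
\[
\sum_{m\geq0}r^mh_m(x)h_m(x')=\frac1{\sqrt{1-r^2}}\exp\left\{\frac{2rxx'-r^2(x^2+x'^2)}{2(1-r^2)}\right\},\quad|r|<1\,.
\]
The Gauss--Hermite rule $Q_q$ is the symmetric probability measure on the $q$ zeros of $h_q$ whose moments of order less than $2q$ are those of $Z$. The following facts are classical \cite{Szego}. The nodes lie in $[-2\sqrt q,2\sqrt q]$. For a polynomial $f$, the error $\Ex\{f(Z)\}-Q_q\{f\}$ equals $q!/(2q)!$ times a value of $f^{(2q)}$. Applied to $h_{2q}$ and to the even powers, this gives
\begin{equation}\label{GH}
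Q_q\{h_{2q}\}=-\binom{2q}{q}^{-1/2},\qquad Q_q\{\ee^{\theta z^2/2}\}\leq(1-\theta)^{-1/2}\ \mbox{ for }0\leq\theta<1\,.
\end{equation}

Let $K_y$ be the density of $\SN(y,\mc)$ with respect to $\SN(0,1)$. For a finitely supported probability measure $P$ on $\RR$, set $\ell=\int K_y\,P(\dd y)$. By Mehler's formula,
\begin{equation}\label{ell}
\ell=\sum_{m\geq0}\ell_m h_m\,,\qquad \ell_m=\rho^m\int h_m(y/\rho)\,P(\dd y)\,.
\end{equation}
The choice $P=\SN(0,\me)$ would give $\ell\equiv1$, and we ask how close to $1$ one can get with $q$ atoms. Define $t\in(0,1)$, $\nu$ and $\bar\nu$ by
\[
\me=\frac{2t}{1+t^2}\,,\qquad\nu=\sqrt{1-\me^2}=\frac{1-t^2}{1+t^2}\geq1-t\,,\qquad\bar\nu=1-\nu\,,
\]
so that $\log(1/t)=\arccosh(1/\me)$. Let $P_q^*$ be the distribution of $\sqrt{\me\nu}\,z$, where $z$ has density proportional to $\ee^{\bar\nu z^2/2}$ with respect to $Q_q$. Rescaled and reweighted Gauss--Hermite rules have been used for kernel quadrature in \cite{KOG}. What matters here is the particular scale $\sqrt{\me\nu}$.

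\begin{proposition}\label{P:scalar}
(i) For $P=P_q^*$ we have $\|\ell-1\|_2^2\leq19\,q\,(1-t)^{-3/2}\,t^{2q}$.

\noindent(ii) For every $P$ with at most $q$ atoms we have $\|\sqrt\ell-1\|_2^2\geq(1-t)^3\,t^{2q}/(144\,q)$.
\end{proposition}

\begin{proof}
(\textit{i}) Put $J_z=\sqrt\nu\,\ee^{\bar\nu z^2/2}K_{\sqrt{\me\nu}\,z}$. Then $\int J_z\,\varphi(z)\,\dd z\equiv1$ and $\int J_z\,Q_q(\dd z)=M\ell$ with $M\geq\sqrt\nu$. In $L_2(\varphi)$ we have $\langle K_y,K_{y'}\rangle=\sum_m\me^mh_m(y/\rho)h_m(y'/\rho)$. Two applications of Mehler's formula give
\[
\langle J_z,J_{z'}\rangle=\exp\left\{\frac{2tzz'-t^2(z^2+z'^2)}{1-t^2}\right\}=\sqrt{1-t^2}\,\sum_{m\geq0}t^m\,h_m(\sqrt2z)\,h_m(\sqrt2z')\,.
\]
We may integrate term by term, because $\Ex|h_m(\sqrt2Z)|=\SO(\sqrt{m+1})$ by the Cauchy--Schwarz inequality with weight $1+x^2$. Therefore
\[
\|M\ell-1\|_2^2=\sqrt{1-t^2}\,\sum_{m\geq0}t^m\left[Q_q\{h_m(\sqrt2z)\}-\Ex\{h_m(\sqrt2Z)\}\right]^2.
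\]
The bracket vanishes when $m$ is odd or $m<2q$. The generating function gives $\Ex\{h_{2j}(\sqrt2Z)\}=\sqrt{(2j)!}/(2^jj!)\leq1$. By \eqref{GH} with $\theta=1-1/(4q)$ and the bound on the nodes,
\[
|Q_q\{h_m(\sqrt2z)\}|\leq Q_q\{\ee^{z^2/2}\}\leq2\sqrt{\ee q}\,.
\]
Thus $\|M\ell-1\|_2^2\leq19\,q\,t^{2q}/\sqrt{1-t^2}$. As $\ell$ has mean $1$, $M\|\ell-1\|_2\leq\|M\ell-1\|_2$, which gives (\textit{i}).

(\textit{ii}) As is classical in quadrature, we test $P$ against a square that vanishes at its atoms; compare the low-rank argument of \cite{MWY}. Let $\vartheta=\bar\nu/\sqrt{\me\nu}$, so that $\vartheta^2=2t^3/(1-t^2)$. For complex $\alpha,\beta$, put $u=\alpha+\beta=u_1+\ii u_2$, $v=\alpha-\beta$ and
\[
\Psi_{\alpha,\beta}(x)=\sqrt{\frac{1+t}{1+t^2}}\,\exp\left\{\frac{u^2}{4t^2}-\frac{v^2}4-\frac{(1+t)(\vartheta x-u)^2}{4t^2}\right\}
=\sum_{m,m'}\psi_{mm'}(x)\,\frac{\alpha^m\beta^{m'}}{\sqrt{m!\,m'!}}\,.
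\]
Since $1+(1+t)\vartheta^2\mc/(2t^2)=(1+t)/(1+t^2)$, a Gaussian integral gives, for $y=\sqrt{\me\nu}\,z$,
\[
\Ex\{\Psi_{\alpha,\beta}(y+\sqrt{\mc}\,Z)\}=\ee^{\alpha z-\alpha^2/2}\,\ee^{\beta z-\beta^2/2}\,\ee^{-\bar\nu z^2/2}\,.
\]
Hence $\Ex\{\psi_{mm'}(y+\sqrt{\mc}Z)\}=h_m(z)h_{m'}(z)\ee^{-\bar\nu z^2/2}$. Next,
\[
|\Psi_{\alpha,\beta}(x)|\leq\sqrt2\,\exp\left\{\frac{u_1^2}{4t^2}+\frac{u_2^2}{4t}+\frac{|v|^2}4\right\}\,\exp\left\{-\frac{(1+t)(\vartheta x-u_1)^2}{4t^2}\right\}.
\]
The last factor is at most $1$, and its norm in $L_2(\varphi)$ is at most $\exp\{-(1-t)u_1^2/(4t^2)\}$. As $|u|^2+|v|^2=2(|\alpha|^2+|\beta|^2)$, it follows that
\[
\|\Psi_{\alpha,\beta}\|_2\leq\sqrt2\,\ee^{(|\alpha|^2+|\beta|^2)/(2t)}\,,\qquad
\|\Psi_{\alpha,\beta}\|_\infty\leq\sqrt2\,\ee^{(|\alpha|^2+|\beta|^2)/(2t^2)}\,.
\]
Apply Cauchy's estimate on the circles $|\alpha|^2=mt$, $|\beta|^2=m't$ for the first norm, and with $t^2$ in place of $t$ for the second. Since $m!\leq\ee\sqrt m\,(m/\ee)^m$ for $m\geq1$, we obtain, for $m,m'\leq q$,
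\[
\|\psi_{mm'}\|_2\leq4\sqrt q\,t^{-(m+m')/2}\,,\qquad\|\psi_{mm'}\|_\infty\leq4\sqrt q\,t^{-(m+m')}\,.
\]
Choose real $p_0,\ldots,p_q$ with $\sum p_m^2=1$ such that $\sum p_mh_m(y/\sqrt{\me\nu})$ vanishes at the atoms of $P$, and let $\psi=\sum p_mp_{m'}\psi_{mm'}$. By the Cauchy--Schwarz inequality, $\|\psi\|_2\leq4\sqrt q\,t^{-q}/(1-t)$ and $\|\psi\|_\infty\leq4\sqrt q\,t^{-2q}/(1-t)$. Integrating $\Ex\{\psi(y+\sqrt{\mc}Z)\}$ with respect to $P$ and to $\SN(0,\me)$ gives $\Ex\{\psi(Z)\ell(Z)\}=0$ and $\Ex\{\psi(Z)\}=\sqrt\nu$. Let $\SH=\|\sqrt\ell-1\|_2\,t^{-q}$. From $1-\ell=2(1-\sqrt\ell)-(1-\sqrt\ell)^2$ we get
\[
\sqrt\nu\leq\frac{4\sqrt q}{1-t}\,(2\SH+\SH^2)\,.
\]
Either $\SH\geq1$ or $\SH\geq\sqrt\nu\,(1-t)/(12\sqrt q)$, and (\textit{ii}) holds in both cases.
\end{proof}

\begin{remark}
The relative entropy $\Ex\{\ell(Z)\log\ell(Z)\}$ lies between $\|\sqrt\ell-1\|_2^2$ and $\|\ell-1\|_2^2$. For fixed $\me$, the infimum over $q$-atomic $P$ of each of the three quantities is therefore $\exp\{-2q\arccosh(1/\me)+\SO(\log q)\}$ as $q\to\infty$.\fin
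\end{remark}

Under the assumptions of Section~\ref{S:defs}, $t$ is bounded away from $1$, and \eqref{qstar} and \eqref{n-eps} give
\begin{equation}\label{tq}
q^*=\SO(\log d)\,,\qquad t^{2q^*}=d^{-1+o(1)}\,.
\end{equation}

\section{Upper bounds on the efficiency of $q$-level designs}\label{S:upper}

We write $\yb_i=\sqrt d\,\xb_i=(y_{i1},\ldots,y_{id})$, and from now on the levels are those of the $\yb_i$.

\subsection{$q$ is below the critical value}

\begin{proposition}\label{P:below}
Let $\delta\in(0,1)$ and $q\leq(1-\delta)q^*$. Then $\eff(\Xb_n)\leq\exp(-d^{\delta-o(1)})$, uniformly over $q$-level designs.
\end{proposition}

\begin{proof}
Let $\Delta=(1-t)^3t^{2q}/(288\,q)$. By \eqref{tq}, $d\Delta\geq d^{\delta-o(1)}$. By Proposition~\ref{P:scalar}-(\textit{ii}), $\Ex\{\sqrt{\ell(Z)}\}\leq1-\Delta$ for every $P$ with at most $q$ atoms. Define
\[
\SL_k=\frac1n\sum_{i=1}^n\prod_{j\leq k}K_{y_{ij}}(G_j)\,,\quad k=0,\ldots,d\,.
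\]
Given $G_1,\ldots,G_{k-1}$, the ratio $\SL_k/\SL_{k-1}$ equals $\ell(G_k)$ for some $P$ supported on the levels of the $k$-th coordinate. Therefore $\Ex\{\sqrt{\SL_d}\}\leq\ee^{-d\Delta}$.

Take $\Theta=G/\|G\|$. The event $0\leq\|G\|-\sqrt d\leq d^{-1/2}$ is independent of $\Theta$ and has probability of order $d^{-1/2}$. If it occurs and $Y\geq-d\Delta/2$, then $\|G-\yb_i\|^2\leq d\mc\,(1+2\Delta)+\SO(1)$ for some $i$, and \eqref{n-eps} gives
\[
\log\SL_d\geq-\log(n\mc^{d/2})+\frac{\|G\|^2}2-\frac{\|G-\yb_i\|^2}{2\mc}\geq-d\Delta-\SO(\log d)\,.
\]
By Markov's inequality, $\sigma\{Y\geq-d\Delta/2\}\leq d^{\SO(1)}\ee^{-d\Delta/2}\to0$. The first part of Lemma~\ref{L:jensen} then gives $\Ex\{Y\}\leq4-(1-o(1))\,d\Delta/2$, and the second part concludes the proof.
\end{proof}

\subsection{$q$ is fixed and $n$ is sub-exponential}

The previous argument loses $\SO(\log d)$ in $\log\eff$, and we now need an error $o(1)$. Two effects must be accounted for together: the caps around the design points necessarily overlap, and with $q$ levels they are unevenly spread over the sphere.

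For the first effect we use the following product inequality. It is a special case of a theorem of Milman, Nakamura and Tsuji, and is stated and proved directly in \cite[Lemma~4.1]{M}. \emph{If the $\ub_i$ are finitely many unit vectors and the $f_i:\RR\to[0,\infty)$ are bounded and log-concave, with $\Ex\{f_i(Z)\}>0$ and $\Ex\{Zf_i(Z)\}=0$, then}
\begin{equation}\label{product}
\Ex\Big\{\prod_if_i(\langle\ub_i,G\rangle)\Big\}\geq\prod_i\Ex\{f_i(Z)\}\,.
\end{equation}
The next proof is the tilting argument of \cite[Sect.~5]{M}, applied with unequal thresholds.

\begin{lemma}\label{L:halfspaces}
There is a function $\eta(\cdot)\geq0$, tending to zero at infinity, with the following property. For any finitely many unit vectors $\ub_i$ and thresholds $\tau_i\geq\tau>0$,
\[
\Pr\{\langle\ub_i,G\rangle\leq\tau_i\mbox{ for all }i\}\geq\exp\Big\{-\sum_i\bar\Phi(\tau_i)\Big\}-\eta(\tau)\,.
\]
\end{lemma}

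\begin{proof}
Let $r=\varphi/\Phi$. The map $x\mapsto x+r(x)$ is an increasing bijection from $\RR$ onto $(0,\infty)$. The relation $\SF(x+r(x))=\log\Phi(x)+r^2(x)/2$ defines an increasing bijection $\SF$ from $(0,\infty)$ onto $(-\infty,0)$, with $\SF'(x+r(x))=r(x)$; see \cite[Prop.~5.3]{M}. The function
\[
J(\vb)=\sum_i\SF(\tau_i+\langle\ub_i,\vb\rangle)-\|\vb\|^2/2
\]
tends to $-\infty$ at infinity and at the boundary of its domain, so it has an interior maximiser $\vb$. Writing $\tau_i+\langle\ub_i,\vb\rangle=x_i+r(x_i)$, we have $\vb=\sum_ir(x_i)\ub_i$.

Let $f_i(z)=\ee^{r(x_i)z}$ for $z\leq x_i+r(x_i)$ and $f_i(z)=0$ otherwise. Completing the square gives $\Ex\{Zf_i(Z)\}=0$ and $\log\Ex\{f_i(Z)\}=\SF(x_i+r(x_i))$. After a shift of $G$ by $\vb$, the left-hand side of \eqref{product} is $\ee^{\|\vb\|^2/2}$ times the probability in the statement. The logarithm of this probability is therefore at least $J(\vb)\geq J(\mathbf 0)=\sum_i\SF(\tau_i)$.

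As $xr(x)\to0$ when $x\to\infty$, we have $\SF'(\tau)/\varphi(\tau)\to1$, and hence $-\SF(\tau)/\bar\Phi(\tau)\to1$, when $\tau\to\infty$. We conclude with $\ee^{-(1+\eta)\Lambda}\geq\ee^{-\Lambda}-\eta$, valid for $\Lambda,\eta\geq0$.
\end{proof}

For the second effect we construct one statistic whose distribution is shifted by the same amount near every design point of norm close to $\rho$.

\begin{lemma}\label{L:test}
Assume that $\me\to0$, that $q\geq2$ is fixed and that $L_q\to L\in(0,\infty]$. Let $0<\theta<\sqrt{2L}$. For any sequence of $q$-level designs there is a random variable $S$, a function of $\Theta$ and of an independent normal variable, such that:

\noindent(i) $S\rad\SN(0,1)$;

\noindent(ii) for every $x\in\RR$ and all indices $i=i(d)$ with $|a_i-\rho|=\SO(d^{-1/2})$, the distribution of $S$ given $\xi_i=x$ tends to $\SN(\theta,1)$.
\end{lemma}

\begin{proof}
Fix $\omega\in(0,1]$. The constants in this proof may depend on $q$ and $\omega$ but not on the levels. For each coordinate $j$, choose real $p_{j0},\ldots,p_{jq}$, not all zero, such that
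\[
B_j(y)=\Big[\sum_{m=0}^qp_{jm}\,\rho^{q-m}\Big(\frac{\sin\omega y}\omega\Big)^m(\cos\omega y)^{q-m}\Big]^2
\]
vanishes at the levels of that coordinate. This amounts to at most $q$ linear conditions, and $B_j'$ then vanishes at the levels too. Normalise by $\Ex\{(\sum_mp_{jm}Z^m)^2\}=1$. The $p_{jm}$ are then bounded, and $p_{jq}^2\leq1/q!$ because the leading coefficient of $h_q$ is $1/\sqrt{q!}$. In the finite-dimensional space of trigonometric polynomials of degree at most $2q$ in $\omega y$, we have $B_j=p_{jq}^2(\omega^{-1}\sin\omega y)^{2q}+\SO(\rho)$. Using $q\geq2$ for the first relation below and Taylor's formula for the second, we get
\begin{equation}\label{Bj}
|B_j''(y)|=\SO(\rho+y^2)\,,\qquad\Ex\{B_j(\rho Z)\}=\me^q\,(1+\SO(\me))\,.
\end{equation}

Let $\psi_j(x)=\Ex\{B_j(x+\ii\sqrt{\mc}Z)\}$. This is the real trigonometric polynomial that satisfies $\Ex\{\psi_j(y+\sqrt{\mc}Z)\}=B_j(y)$. The $\psi_j$ and their first two derivatives are uniformly bounded. Moreover $\psi_j=p_{jq}^2\psi^\omega+\SO(\rho)$, where $\psi^\omega(x)=\Ex\{[\omega^{-1}\sin\omega(x+\ii Z)]^{2q}\}$. By dominated convergence, $\psi^\omega\to\sqrt{(2q)!}\,h_{2q}$ in $L_2(\varphi)$ as $\omega\to0$. Define
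\[
S_0(\vb)=\frac1{\sqrt d}\sum_{j=1}^d\psi_j(v_j)\,,\qquad m_d=\Ex\{S_0(G)\}\,,\qquad s_d^2=\var\{S_0(G)\}\,.
\]
By \eqref{Bj}, $m_d=\sqrt d\,\me^q(1+o(1))$, so that $m_d^2\to2L\binom{2q}q$. Also $\limsup s_d^2\leq\|\psi^\omega\|_2^2/(q!)^2$, which tends to $\binom{2q}q$ as $\omega\to0$. We fix $\omega$ so small that $\theta s_d<m_d$ for large $d$, and set
\[
S=\theta\,[1-S_0(\sqrt d\,\Theta)/m_d]+(1-\theta^2s_d^2/m_d^2)^{1/2}Z\,,
\]
with $Z$ independent of $\Theta$. By passing to subsequences we may assume that $s_d\to s_\infty$. It suffices to show that $S_0(\sqrt d\,\Theta)-m_d$ in case (\textit{i}), and $S_0(\sqrt d\,\Theta)$ in case (\textit{ii}), tend to $\SN(0,s_\infty^2)$. Note that the Hessian of $S_0$ has operator norm $\SO(d^{-1/2})$.

(\textit{i}) Write $\sqrt d\,\Theta=G+\beta G$, with $\beta=\SO_p(d^{-1/2})$. The variable $d^{-1/2}\langle\nabla S_0(G),G\rangle$ has variance $\SO(1/d)$. By Gaussian integration by parts its mean is $d^{-1}\sum_j\Ex\{B_j''(\rho Z)\}=\SO(\rho)$. Hence $S_0(\sqrt d\,\Theta)=S_0(G)+o_p(1)$, and the central limit theorem for bounded independent summands applies.

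(\textit{ii}) Let $c=\rho+x/b$ and $G'=G-\langle G,\ub_i\rangle\ub_i$. Given $\xi_i=x$, the vector $\sqrt d\,\Theta$ is distributed as
\[
\sqrt d\,c\,\ub_i+\sqrt{d(1-c^2)}\;G'/\|G'\|=\widetilde G+\alpha\,\ub_i+\beta\,G\,,\qquad\widetilde G=\yb_i+\sqrt{\mc}\,G\,,
\]
where $\alpha=\SO_p(1)$ and $\beta=\SO_p(d^{-1/2})$. The variables $\langle\nabla S_0(\widetilde G),\ub_i\rangle$ and $d^{-1/2}\langle\nabla S_0(\widetilde G),G\rangle$ both have variance $\SO(1/d)$. The first has mean zero, since $B_j'(y_{ij})=0$. The second has mean $\sqrt{\mc}\,d^{-1}\sum_jB_j''(y_{ij})=\SO(\rho)$, by \eqref{Bj} and $\|\yb_i\|^2=\SO(d\me)$. Hence $S_0(\sqrt d\,\Theta)=S_0(\widetilde G)+o_p(1)$. Finally, $S_0(\widetilde G)$ has mean $d^{-1/2}\sum_jB_j(y_{ij})=0$ and variance $s_d^2+\SO(\me+d^{-1}\sum_j|y_{ij}|)=s_d^2+o(1)$, and the central limit theorem applies again.
\end{proof}

\begin{proposition}\label{P:converse}
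Assume that $\log n=o(d)$ and let $w\in\RR$.

\noindent(i) Uniformly over all $n$-point sets, $\sigma\{Y<w\}\geq F_0(w)-o(1)$ and $\eff(\Xb_n)\leq1+o(1)$.

\noindent(ii) Let $q\geq2$ be fixed, $L_q\to L\in[0,\infty]$, and let $L'\in[0,L]$ be finite. Uniformly over $q$-level designs, $\sigma\{Y<w\}\geq F_{L'}(w)-o(1)$ and $\eff(\Xb_n)\leq\ee^{-L'}+o(1)$.
\end{proposition}

\begin{proof}
Take any sequence of designs. For (\textit{i}), which contains the case $L'=0$ of (\textit{ii}), put $L'=\theta=0$ and $S=0$. Otherwise we may assume by continuity that $0<L'<L$. We then put $\theta=\sqrt{2L'}$ and take $S$ from Lemma~\ref{L:test}. Fix $w_0<w_1<w$ and large constants $M$ and $K$.

We first discard the points whose norm is too far from $\rho$. In \eqref{implies} we have $b\,(x_w-\rho)\to w$. If $Y\geq w$ and $\Xi\leq M$, then for large $d$ the nearest point has $\xi_i>w_1$, and its index belongs to $I=\{i:|a_i-\rho|\leq Cd^{-1/2}\}$, where $C$ depends only on $M$ and $w$. By \eqref{density},
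\begin{equation}\label{step1}
\sigma\{Y<w\}\geq\sigma\{\xi_i\leq w_1\mbox{ for all }i\in I\}-\ee^{-M}-o(1)\,.
\end{equation}

Next we perturb $\Theta$. Let $G$ be independent of $(\Theta,S)$ and $N=\|\Theta+KG/b\|$. Then $\Theta'=(\Theta+KG/b)/N$ has distribution $\sigma$, and
\[
b\rho\,(N^2-1)=2K\rho\,\langle\Theta,G\rangle+K^2\mc\,\|G\|^2/d=K^2+o_p(1)\,.
\]
Since $b\rho\to\infty$, it follows that $N=1+o_p(1)$ and $b\rho\,(N-1)=K^2/2+o_p(1)$. The inequality $\xi_i(\Theta')\leq w_1$ is equivalent to
\[
\xi_i(\Theta)+K\langle\ub_i,G\rangle\leq b\rho\,(N-1)+w_1N=K^2/2+w_1+o_p(1)\,,
\]
where the right-hand side does not depend on $i$. Put $\tau_i=K/2+(w_0-\xi_i(\Theta))/K$ and $\Lambda=\sum_{i\in I}\bar\Phi(\tau_i)$. All $\tau_i$ exceed $K/4$, except with probability at most $\ee^{-w_0-K^2/4}+o(1)$. Lemma~\ref{L:halfspaces}, applied conditionally on $\Theta$, gives
\begin{equation}\label{step2}
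\sigma\{\xi_i\leq w_1\mbox{ for all }i\in I\}\geq\Ex\{\ee^{-\Lambda}\}-\eta(K/4)-\ee^{-w_0-K^2/4}-o(1)\,.
\end{equation}

Let $\lambda(z)=\exp(-w_0+\theta z-\theta^2/2)$. By convexity, $\ee^{-\Lambda}\geq\ee^{-\lambda(S)}[1+\lambda(S)-\Lambda]$. We have
\[
\Ex\{\Lambda\,\ee^{-\lambda(S)}\}=\sum_{i\in I}\int f_d(x)\,\bar\Phi\Big(\frac K2+\frac{w_0-x}K\Big)\,\Ex\{\ee^{-\lambda(S)}\mid\xi_i=x\}\,\dd x\,,
\]
and $\int\ee^{-x}\,\bar\Phi(K/2+(w_0-x)/K)\,\dd x=\ee^{-w_0}$. By \eqref{density}, Lemma~\ref{L:test}-(\textit{ii}) and dominated convergence, the upper limit of this sum is at most
\[
\ee^{-w_0}\,\Ex\{\ee^{-\lambda(Z+\theta)}\}=\Ex\{\lambda(Z)\,\ee^{-\lambda(Z)}\}\,.
\]
Together with Lemma~\ref{L:test}-(\textit{i}), this yields $\liminf\Ex\{\ee^{-\Lambda}\}\geq\Ex\{\ee^{-\lambda(Z)}\}=F_{L'}(w_0)$. (When $\theta=0$, $\lambda$ is constant and the lemma is not needed.) Insert this into \eqref{step2} and \eqref{step1}, and let $M,K\to\infty$ and $w_0\to w$. This proves the bound on the c.d.f.

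By the first part of Lemma~\ref{L:jensen}, the positive part of $Y$ is uniformly integrable. Hence $\limsup\Ex\{Y\}\leq\Ex\{\Gamma_{L'}\}=\gamma-L'$. The second part of that lemma gives the bound on the efficiency.
\end{proof}

\section{Random $q$-level designs}\label{S:random}

\subsection{Points with i.i.d.\ coordinates}

Let $P$ be a probability measure with at most $q$ atoms, possibly depending on $d$, and let $\ell$ be given by \eqref{ell}. Let $\yb$ have distribution $P^{\otimes d}$, and put $\xb=\yb/\sqrt d$ and $\gb=\sqrt d\,\Theta$. Define
\[
W=\frac d2-\frac{\|\gb-\yb\|^2}{2\mc}\,,\qquad V=\frac{\|\yb\|^2-d\me}{2\sqrt{d\me}}\,,\qquad T=\sum_{j=1}^d\log\ell(g_j)\,.
\]
For fixed $\Theta$ we use the exponential change of measure that is customary in source coding; see, e.g., \cite{YZ}. Let $\Pi$ be the product of the probability measures $K_y(g_j)P(\dd y)/\ell(g_j)$. Then
\begin{equation}\label{tilt}
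P^{\otimes d}(\dd\yb)=\mc^{d/2}\,\ee^{T-W}\,\Pi(\dd\yb)\,.
\end{equation}
In terms of $\zeta_j=(y_j-\me g_j)/\sqrt{\me\mc}$, we have $W=\rho\sum_jW_j$ and $V=d^{-1/2}\sum_jV_j$, where
\[
W_j=\sqrt{\mc}\,g_j\zeta_j-\frac\rho2\,(\zeta_j^2-1)\,,\qquad V_j=\me\sqrt{\mc}\,g_j\zeta_j+\frac{\mc\rho}2\,(\zeta_j^2-1)\,.
\]
As a function of $g_j$, $K_{y_j}(g_j)$ is proportional to $\ee^{-\zeta_j^2/2}$. Differentiating $k$ times, we get
\begin{equation}\label{posterior}
\sqrt{k!}\;\Ex_\Pi\{h_k(\zeta_j)\}=(\mc/\me)^{k/2}\,\ell^{(k)}(g_j)/\ell(g_j)\,.
\end{equation}

\begin{proposition}\label{P:llt}
Assume that $\me\to\me_0$ and that, for some finite $L$:

\noindent(a) $T\rad\SN(-L,2L)$;

\noindent(b) $\sum_jg_j\ell'(g_j)/\ell(g_j)$ and $\sum_j\ell''(g_j)/\ell(g_j)$ are $o_p(\sqrt{d\me})$;

\noindent(c) $\max_j|\Ex_\Pi\{\zeta_j^k\}-m_k|=o_p(1)$ for each $k$, where the $m_k$ are the moments of a distribution with mean $0$ and variance $1$, which is normal if $\me_0>0$;

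\noindent(d) $V\rad\SN(0,\me_0/2)$ under $P^{\otimes d}$.

\noindent Then there is a sequence $\eta_d\to0$ such that, for every $w$,
\begin{equation}\label{intensity}
n\,P^{\otimes d}\{W>w\mid|V|\leq\eta_d\}=\ee^{T-w}\,(1+o_p(1))\,,
\end{equation}
and there exist $q$-level designs of type $L$.
\end{proposition}

\begin{proof}
There are sets of directions $\Theta$, of measure tending to $1$, on which the estimates (\textit{b}) and (\textit{c}) hold uniformly, $\sum_jg_j^4\leq4d$, and at least $d/4$ indices satisfy $1\leq|g_j|\leq2$. We call these directions typical and fix a sequence of them. Let $B=\sqrt{d\me}$ and $\mc_0=1-\me_0$.

By (\textit{b}) and \eqref{posterior}, the means of $W/B$ and $V$ under $\Pi$ tend to zero. By (\textit{c}) and Lyapunov's theorem, $(W/B,V)\rad(N_1,N_2)$ under $\Pi$, where
\[
N_1=\sqrt{\mc_0}\,Z_1-\sqrt{\me_0/2}\,Z_2\,,\qquad N_2=\me_0\sqrt{\mc_0}\,Z_1+\mc_0\sqrt{\me_0/2}\,Z_2\,,
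\]
with $Z_1,Z_2$ independent standard normal. The variance of $N_1$ is $1-\me_0/2$. Given $N_1=0$, $N_2$ is distributed as $\varsigma N_0$, where $N_0$ is $\SN(0,\me_0/2)$ and $\varsigma^2=\mc_0/(1-\me_0/2)$.

We now make this limit local in $W$. Fix $\tau_0>0$ and $\tau'\in\RR$. There is $c>0$ such that, for large $d$,
\[
|\Ex_\Pi\{\ee^{\ii\tau\rho W_j}\}|^2\leq1-c\,\me\tau^2\qquad\mbox{when }|\tau|\leq\tau_0\mbox{ and }1\leq|g_j|\leq2\,.
\]
For small $|\tau\rho|$ this follows from Taylor's formula and (\textit{c}). Other values occur only if $\me_0>0$. The bound then follows by compactness, because every limit distribution of these $W_j$ has a density. By symmetrisation, the inequality $1-\cos(x+x')\geq(1-\cos x)/2-x'^2/2$ gives
\[
|\Ex\{\ee^{\ii(X+X')}\}|^2\leq1-\tfrac12\,(1-|\Ex\{\ee^{\ii X}\}|^2)+\var\{X'\}
\]
for any pair $(X,X')$. Apply this with $X=\tau\rho W_j$ and $X'=\tau'V_j/\sqrt d$, and multiply over the indices with $1\leq|g_j|\leq2$. We obtain
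\[
|\Ex_\Pi\{\ee^{\ii\tau W+\ii\tau'V}\}|\leq C\,\ee^{-cB^2\tau^2/16}\,,\qquad|\tau|\leq\tau_0\,.
\]
Let $f$ be continuous and integrable with a compactly supported Fourier transform. Fourier inversion, the substitution $\tau\mapsto\tau/B$ and dominated convergence give
\[
B\,\Ex_\Pi\{f(W)\,\ee^{\ii\tau'V}\}\to\frac{\int f(x)\,\dd x}{\sqrt{2\pi(1-\me_0/2)}}\;\Ex\{\ee^{\ii\tau'\varsigma N_0}\}\,.
\]
Following the classical argument in \cite[Sect.~10.4]{Breiman}, we take $f(x)=f_0(x)\ee^{\ii\tau x}$ with $f_0(x)=x^{-2}\sin^2x+(x+\pi/2)^{-2}\cos^2x$. By L\'evy's continuity theorem, the distribution of $(W,V)$ weighted by $Bf_0(W)$ converges weakly. Since $(1+x^2)f_0(x)$ is bounded away from zero, the function equal to $\ee^{-x}/f_0(x)$ on $\{x>w,\,|v|\leq\eta\}$ and to zero elsewhere is bounded. It is also almost everywhere continuous for the limit measure. With \eqref{tilt} and \eqref{n-eps}, this gives, for fixed $\eta>0$,
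\[
\ee^{w-T}\,n\,P^{\otimes d}\{W>w,\ |V|\leq\eta\}\to\varsigma\,\Pr\{\varsigma|N_0|\leq\eta\}\,.
\]
By (\textit{d}), $P^{\otimes d}\{|V|\leq\eta\}\to\Pr\{|N_0|\leq\eta\}$. The ratio of the two limits equals $1$ if $\me_0=0$, and tends to $1$ as $\eta\to0$ if $\me_0>0$. Letting $\eta_d\to0$ slowly enough, we obtain \eqref{intensity} for rational $w$, and then for all $w$ by monotonicity. The convergence is uniform over typical directions.

Draw $n$ independent points $\xb$ conditioned on $|V|\leq\eta_d$. They form a $q$-level design with $|a_i-\rho|\leq2\eta_d/\sqrt d$. By \eqref{expand} with $R=1$, the value of $W$ at $\xb_i$ is
\[
(a_i/\rho)\,\xi_i-d\,(a_i-\rho)^2/(2\mc)=(1+o(1))\,\xi_i-o(1)\,.
\]
By \eqref{intensity} and (\textit{a}), the expectation of $\sigma\{\Xi\leq w\}$ over the design therefore tends to $F_L(w)$. Changing one point changes $\sigma\{\Xi\leq w\}$ by $\SO(1/n)$, so its variance is $\SO(1/n)$ by the Efron--Stein inequality. Thus $\sigma\{\Xi\leq w\}\to F_L(w)$ in probability for every $w$, and suitable realisations are of type $L$.
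\end{proof}

\subsection{Two choices of levels}

The density of any $m\leq\lceil d/2\rceil$ coordinates of $\gb$ is at most a constant times the standard normal density. Indeed, their ratio is a value of the $\chi^2_{d-m}$ density divided by the value at $d$ of the $\chi^2_d$ density. Splitting the coordinates into two halves, we get, with an absolute constant $C$,
\begin{equation}\label{halves}
\Ex\Big\{\sum_jf^2(g_j)\Big\}\leq Cd\,\|f\|_2^2\,,\qquad\Ex\Big\{\Big(\sum_jf(g_j)\Big)^2\Big\}\leq Cd\,\|f\|_2^2\ \mbox{ if }\Ex\{f(Z)\}=0\,.
\end{equation}

\begin{proposition}\label{P:choices}
The conditions of Proposition~\ref{P:llt} are satisfied in the following two cases:

\noindent(i) $q\geq2$ is fixed, $L_q\to L<\infty$, and $P$ is the distribution of $\rho z$ with $z$ distributed with $Q_q$;

\noindent(ii) $\me$ converges, $q^*\to\infty$, $q=\lceil(1+\delta)q^*\rceil$ with $\delta\in(0,1)$ fixed, $P=P_q^*$ and $L=0$.
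\end{proposition}

\begin{proof}
(\textit{i}) Here $\me=\SO(d^{-1/(2q)})$, so $\me_0=0$. Condition (\textit{d}) holds because $V$ has mean zero and variance $\SO(\me)$. Under $\Pi$, the weight of the node $z$ in coordinate $j$ is proportional to its weight under $Q_q$ times $\exp\{(2\rho zg_j-\me z^2)/(2\mc)\}$, and $\zeta_j=(z-\rho g_j)/\sqrt{\mc}$. Since $\max_j|g_j|=\SO_p(\sqrt{\log d})$, condition (\textit{c}) holds with the moments of $Q_q$.

In \eqref{ell}, $|\ell_m|\leq\ee^q\rho^m$, and $\ell_m=0$ when $m$ is odd or $0<m<2q$. By \eqref{GH},
\[
\ell-1=-\binom{2q}q^{-1/2}\me^q\,h_{2q}+r\,,\qquad\Ex\{r(Z)\}=0\,,\quad\|r\|_2=\SO(\me^{q+1})=o(d^{-1/2})\,.
\]
By \eqref{halves}, $\sum_jr(g_j)$ and $\sum_jr^2(g_j)$ are $o_p(1)$. Write $\gb=(1+\beta)G$ with $\beta=\SO_p(d^{-1/2})$ and expand in $\beta$. As $\Ex\{Zh_{2q}'(Z)\}=0$ for $q\geq2$, we find that $d^{-1/2}\sum_jh_{2q}(g_j)\rad\SN(0,1)$ and $d^{-1}\sum_jh_{2q}^2(g_j)=1+o_p(1)$. Hence
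\[
\sum_j(\ell(g_j)-1)\rad\SN(0,2L)\,,\qquad\sum_j(\ell(g_j)-1)^2=2L+o_p(1)\,,
\]
and $\max_j|\ell(g_j)-1|=o_p(1)$. Expanding the logarithm gives (\textit{a}).

Let $f(x)$ be $x\ell'(x)$ or $\ell''(x)$. Then $\Ex\{f(Z)\}=\sqrt2\,\ell_2=0$ and $\|f\|_2=\SO(\me^q)=\SO(d^{-1/2})$. By \eqref{halves}, $\sum_jf(g_j)=\SO_p(1)$. By the Cauchy--Schwarz inequality, $\sum_jf(g_j)(1/\ell(g_j)-1)=\SO_p(1)$. This gives (\textit{b}), since $d\me\to\infty$.

(\textit{ii}) By \eqref{tq} and $q^*\to\infty$, we have $\me\geq t=d^{-o(1)}$. Proposition~\ref{P:scalar}-(\textit{i}) gives $\|\ell-1\|_2^2\leq d^{-1-\delta+o(1)}$. By \eqref{GH} with $\theta=1-\nu/2$,
\[
|\ell_m|\leq\rho^m\int\ee^{y^2/(4\me)}\,P_q^*(\dd y)\leq\rho^m\sqrt{2/\nu}\,.
\]
For $k\geq1$ we have $\|\ell^{(k)}\|_2^2\leq\sum_mm^k\ell_m^2$. Cut this series at a large multiple of $\log d$. As $\rho$ is bounded away from $1$, we obtain $\|\ell^{(k)}\|_2^2\leq d^{-1-\delta+o(1)}$ for each fixed $k$.

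By \eqref{halves}, $\sum_j(\ell(g_j)-1)$ and $\sum_j(\ell(g_j)-1)^2$ are $o_p(1)$, which gives (\textit{a}) with $L=0$. Likewise $\me^{-k}\sum_j[\ell^{(k)}(g_j)]^2=o_p(1)$. This gives (\textit{b}) by the Cauchy--Schwarz inequality, and (\textit{c}) with normal moments by \eqref{posterior}. Finally, by \eqref{ell} each moment of $y_1/\rho$ under $P$ is within $o(d^{-1/2})$ of the corresponding normal moment. Lyapunov's theorem applied to $V=\frac12\rho\,d^{-1/2}\sum_j(y_j^2/\me-1)$ gives (\textit{d}).
\end{proof}

\subsection{Regular two-level fractions}

Let $n=2^k$. Given generators $\vb_1,\ldots,\vb_d\in\mathbb F_2^k$, consider the design
\begin{equation}\label{fraction}
\xb_\mb=\frac\rho{\sqrt d}\left((-1)^{\mb\cdot\vb_1},\ldots,(-1)^{\mb\cdot\vb_d}\right),\qquad\mb\in\mathbb F_2^k\,.
\end{equation}
We draw the generators independently and uniformly. With probability at least $1-2^{k-d}$ they span $\mathbb F_2^k$, and \eqref{fraction} is then a regular fraction of the $2^d$ factorial design, with $n$ distinct points.

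\begin{proposition}\label{P:regular}
If $L_2\to L<\infty$, the efficiency of the design \eqref{fraction} tends to $\ee^{-L}$ in probability.
\end{proposition}

\begin{proof}
Multiply each coordinate by an independent random sign common to all points, which changes neither the efficiency nor the distribution of $\Xi$. Write $\xb_\mb=\rho\,\zb_\mb/\sqrt d$. Affinely independent indices then give independent uniform vectors $\zb_\mb\in\{\pm1\}^d$. If $\mb$ is the sum of an odd number of indices, $\zb_\mb$ is the coordinatewise product of the corresponding vectors. We are in case (\textit{i}) of Proposition~\ref{P:choices} with $q=2$, where $V=0$ and $W=\xi$.

Fix $w$ and a sequence of typical directions along which $T$ is bounded. Let $\mathcal A=\{\zb:\langle\zb,\gb\rangle>d(\rho+w/b)\}$ and let $p$ be its uniform measure. By \eqref{intensity}, $np=\ee^{T-w}(1+o(1))$.

We claim that the product of a fixed number $l\geq3$ of independent uniform elements of $\mathcal A$ belongs to $\mathcal A$ with probability $o(1)$. By \eqref{tilt} and \eqref{n-eps}, the uniform distribution on $\mathcal A$ has density $\SO(\sqrt{d\me})$ with respect to $\Pi$. Under $\Pi^{\otimes l}$, the product $\zb$ has independent coordinates with means $\tanh^l(\rho g_j/\mc)$. The mean of $\langle\zb,\gb\rangle$ is thus at most $(\rho/\mc)^3\sum_jg_j^4=o(d\rho)$. By Hoeffding's inequality, $\zb\in\mathcal A$ with probability at most $\ee^{-d\me/3}$ under $\Pi^{\otimes l}$, for large $d$. The claim follows, as $(d\me)^{l/2}\ee^{-d\me/3}\to0$.

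Consider the $r$-th factorial moment of the number of indices $\mb$ with $\zb_\mb\in\mathcal A$. The affinely independent $r$-tuples contribute $(1+o(1))(np)^r$. There are $\SO(n^{r'})$ tuples of distinct indices whose largest affinely independent subset has size $r'<r$. In each of them some further index is the sum of an odd number $l\geq3$ of elements of this subset. By the claim, these tuples contribute $o((np)^{r'})$. The method of moments shows that $\Xi\leq w$ with probability $\ee^{-np}+o(1)$.

Averaging over $\Theta$, we find that the expectation of $\sigma\{\Xi\leq w\}$ tends to $F_L(w)$. Here $Y=-(d/2)\log(1-2\Xi/d)$, so Proposition~\ref{P:converse} gives $\sigma\{\Xi\leq w\}\geq F_L(w)-o(1)$ for every choice of generators. Hence $\sigma\{\Xi\leq w\}\to F_L(w)$ in probability. There are therefore sets of generators, of probability tending to $1$, all sequences from which give designs of type $L$. Lemma~\ref{L: type} concludes the proof.
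\end{proof}

\section{The number of levels and the exact efficiency}\label{S:main}

\begin{theorem}\label{T:levels}
Let $d,n\to\infty$ with $\log n=\SO(d)$, let $\mu$ be spherically symmetric and satisfy \eqref{conc}, and fix $s>0$ and $\delta\in(0,1)$. Let $q^*$ be given by \eqref{qstar}.

\noindent(i) If $q\geq\max\{2,(1+\delta)q^*\}$, there are $q$-level designs, depending neither on $\mu$ nor on $s$, whose efficiency tends to $1$.

\noindent(ii) If $q\leq(1-\delta)q^*$, every $q$-level design has efficiency at most $\exp(-d^{\delta-o(1)})$.
\end{theorem}

\begin{proof}
Part (\textit{ii}) is Proposition~\ref{P:below}. For (\textit{i}), by Lemma~\ref{L:type} we need $q$-level designs of type $0$. Their existence means that the infimum over $q$-level designs of $\sqrt d\max_i|a_i-\rho|+\sup_w|\sigma\{\Xi\leq w\}-F_0(w)|$ tends to zero, so we may argue along subsequences. Assume therefore that $\me$ converges, and that $q_0=\max\{2,\lceil(1+\delta)q^*\rceil\}\leq q$ either tends to infinity or is constant. In the first case, apply Propositions~\ref{P:llt} and \ref{P:choices}-(\textit{ii}). In the second, \eqref{tq} and $\me\leq2t$ give $d\me^{2q_0}\to0$. Then $L_{q_0}\to0$, and Proposition~\ref{P:choices}-(\textit{i}) applies.
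\end{proof}

\begin{theorem}\label{T:fixed}
Let $d$, $n$, $\mu$ and $s$ be as in Theorem~\ref{T:levels}. Fix $q\geq2$ and assume that $L_q$, given by \eqref{Lq}, tends to $L\in[0,\infty]$.

\noindent(i) The supremum of the efficiency over all $q$-level designs tends to $\ee^{-L}$.

\noindent(ii) If $L<\infty$, then for every $w$ the supremum over $q$-level designs of the distance c.d.f.\ $\sigma\{d(\Theta,\Xb_n)\leq\sqrt{\mc}\,\ee^{-w/d}\}$ tends to $1-F_L(w)$. A single sequence of designs, with levels proportional to the zeros of $h_q$, reaches this limit for all $w$ and the limit in (i) for all $\mu$ and $s$.

\noindent(iii) If $q=2$, $n$ is a power of two and $L<\infty$, the efficiency of the random regular fraction \eqref{fraction} tends to $\ee^{-L}$ in probability.
\end{theorem}

\begin{proof}
If $L<\infty$ then $\log n=o(d)$. The upper bounds are given by Proposition~\ref{P:converse}. Propositions~\ref{P:llt} and \ref{P:choices}-(\textit{i}) provide designs of type $L$, which reach these bounds by Lemma~\ref{L:type}. Part (\textit{iii}) is Proposition~\ref{P:regular}. If $L=\infty$, we may assume that $\me\to\me_0$. For $\me_0=0$, use Proposition~\ref{P:converse}-(\textit{ii}) with $L'$ arbitrarily large. For $\me_0>0$ we have $q^*\to\infty$, and Proposition~\ref{P:below} applies.
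\end{proof}

The random quantiser can now be removed from the comparison.

\begin{corollary}\label{C:iff}
Let $d$, $n$, $\mu$ and $s$ be as in Theorem~\ref{T:levels} and fix $q\geq2$. Let $E^*$ and $E^*_q$ be the infima of $E_{\mu,s}(\Xb_n)$ over all $n$-point sets and over all $q$-level designs, respectively. Then
\[
(E^*/E^*_q)^d=\exp(-L_q)+o(1)\,.
\]
In particular, $E_q^*=(1+o(1/d))\,E^*$ if and only if $\log n=o(d^{1-1/(2q)})$.
\end{corollary}

\begin{proof}
Pass to a subsequence along which $L_q\to L\in[0,\infty]$. The left-hand side is the ratio of the suprema of the efficiency over the two classes. The numerator tends to $\ee^{-L}$ by Theorem~\ref{T:fixed}. The denominator is at least $1$, since some realisation of the random quantiser is no worse than its mean. When $L<\infty$, it tends to $1$ by Proposition~\ref{P:converse}-(\textit{i}).
\end{proof}

\begin{remark}
Formula \eqref{intensity} explains the loss. Near the direction $\Theta$, the points of the designs of Section~\ref{S:random} are $\ee^T$ times as dense as those of the random quantiser. For fixed $q$, the limit of $\ee^T$ is log-normal with mean $1$, whereas the distortion depends on the mean of the limit of $T$, which is $-L$. For $q=2$, $T$ is asymptotically a decreasing affine function of $\sum_j\Theta_j^4$, so two-level designs favour the directions with nearly equal coordinates in absolute value. Lemma~\ref{L:test} shows that no choice of levels or of points removes this imbalance.\fin
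\end{remark}

\section{Conclusions}\label{S:conclusion}

For spherically symmetric distributions with a concentrated norm, and for $n$ at most exponential in $d$, we have determined the asymptotic price of using few levels. The poor performance of the full factorial design does not extend to its small fractions. Two levels lose nothing as long as $\log n=o(d^{3/4})$, three as long as $\log n=o(d^{5/6})$, and so on. For $n=\lambda^d$, the number of levels needed to match the random quantiser grows like $\log d/\{2\arccosh[1/(1-\lambda^{-2})]\}$. This also shows how far a product distribution of design points may be replaced by a spherically symmetric one.

Apart from Proposition~\ref{P:scalar}, the results are limits without rates of convergence. We have not treated super-exponential growth of $n$, and the designs are obtained by random choice, with no fast method for finding the nearest point. The uniform measure in a cube is a natural next case. The argument of Proposition~\ref{P:below} uses little more than independence of the coordinates, but the exact constant in Theorem~\ref{T:fixed} relies on spherical symmetry.

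\end{document}
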